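# A Short Proof of the Wasserstein Bound for Terminal Velocity Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Zhou, Parger, Haque and Song that the Terminal Velocity Matching (TVM) loss controls the 2-Wasserstein error of a one-step sampler. The two terms of the loss measure how far two paths are from solving the same learned ODE. One is the model path, and the other is the straight line between data and noise. Comparing them proves the theorem in three inequalities, with additive constant zero and without any ground-truth flow. A single substitution gives the negative constant implicit in the original proof, for which the bound vanishes at an exact model. The argument also yields every valid time weighting: for continuous weights and Lipschitz bounds, our sufficient condition is necessary.

## 1 Introduction

*How much must one know about the true probability flow in order to certify a one-step sampler?* Existing guarantees use a good deal. Zhou et al. (2025, Theorem 1) bound the Wasserstein error of TVM by inverting the ground-truth flow, passing from displacement error to velocity error, solving an integral inequality for the latter, and converting the marginal velocity to the conditional one. For a closely related objective, Boffi et al. (2025) combine a distillation bound with a Flow Matching bound. Both routes go through trajectories that do not occur in the loss.

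We work with the two trajectories that do occur in it. The model path and the straight training line meet at time $t$. At time $0$, the first is a generated sample and the second is a data sample. Both approximately solve the ODE of the learned velocity, and the TVM loss is exactly the sum of their mean squared residuals. The theorem follows by tracking the distance between them.

The complete proof is Appendix A.1. It uses the product rule and the Cauchy–Schwarz inequality, and it has no lemmas. The comparison of approximate ODE solutions is classical, and Jiao et al. (2026) have used the training path as a reference for ordinary Flow Matching. Our contribution is to show that one such comparison gives the whole TVM theorem with optimal weights. Two supplementary propositions, which the proof does not use, establish this optimality and obtain the negative constant even when no ground-truth flow exists.

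## 2 Preliminaries: Terminal Velocity Matching

Let $(\mathbf x_0,\mathbf x_1)$ be a pair of random vectors in $\mathbb R^D$ with finite second moments, with data law $p_0$ and prior law $p_1$. As in Flow Matching (Lipman et al., 2023; Liu et al., 2023), put

$$\mathbf x_s=(1-s)\mathbf x_0+s\mathbf x_1\sim p_s,\qquad \mathbf v=\mathbf x_1-\mathbf x_0 .$$

A network $\mathbf F_\theta$ defines a displacement $\mathbf f_\theta(\mathbf x,t,s)=(s-t)\mathbf F_\theta(\mathbf x,t,s)$ and a velocity $\mathbf u_\theta(\mathbf x,s)=\mathbf F_\theta(\mathbf x,s,s)$. The sampler outputs $\mathbf x_t+\mathbf f_\theta(\mathbf x_t,t,0)$, whose law is written $\mathbf f^\theta_{t\to0}\#p_t$. The loss of Zhou et al. is

$$\mathcal L^{t,s}_{\rm TVM}(\theta)=\mathbb E\big\|\partial_s\mathbf f_\theta(\mathbf x_t,t,s)-\mathbf u_\theta(\mathbf x_t+\mathbf f_\theta(\mathbf x_t,t,s),s)\big\|^2+\mathbb E\big\|\mathbf u_\theta(\mathbf x_s,s)-\mathbf v\big\|^2. \tag{1}$$

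The squared distance $W_2^2(\mu,\nu)$ is the infimum of $\mathbb E\|\mathbf y-\mathbf z\|^2$ over all couplings of $\mathbf y\sim\mu$ and $\mathbf z\sim\nu$.

**Standing assumptions.** Fix $t\in(0,1]$; at $t=0$ the sampler is the identity and there is nothing to prove. We assume that $\mathbf u_\theta(\cdot,s)$ is $L(s)$-Lipschitz for $s\in[0,t]$. For regularity, we assume that $L$ is integrable, $\mathbf F_\theta$ is Borel, and $s\mapsto\mathbf f_\theta(\mathbf x,t,s)$ is absolutely continuous. We write

$$K(s)=\exp\int_0^sL(r)\,dr .$$

**Marginal quantities.** These are needed only for the negative constant. Let $\mathbf u(\mathbf x,s)=\mathbb E[\mathbf v\mid\mathbf x_s=\mathbf x]$ and $\sigma^2(s)=\mathbb E\|\mathbf v-\mathbf u(\mathbf x_s,s)\|^2\le\mathbb E\|\mathbf v\|^2$. Since $\mathbf v-\mathbf u(\mathbf x_s,s)$ is orthogonal to square-integrable functions of $\mathbf x_s$,

$$\mathbb E\|\mathbf u_\theta(\mathbf x_s,s)-\mathbf u(\mathbf x_s,s)\|^2=\mathbb E\|\mathbf u_\theta(\mathbf x_s,s)-\mathbf v\|^2-\sigma^2(s). \tag{2}$$

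A *ground-truth flow* is an absolutely continuous solution $\mathbf z_s=\psi(\mathbf x_t,t,s)$ of $\dot{\mathbf z}_s=\mathbf u(\mathbf z_s,s)$ with $\mathbf z_t=\mathbf x_t$ and $\mathbf z_s\sim p_s$ for all $s\in[0,t]$. Its existence is part of the setting of Zhou et al.

## 3 Straight-Line Comparison

**Two paths, one equation.** Let $\mathbf y_s=\mathbf x_t+\mathbf f_\theta(\mathbf x_t,t,s)$ be the model path. The regression target $\mathbf v$ is the derivative of the line $s\mapsto\mathbf x_s$, so Eq. (1) reads

$$\mathcal L^{t,s}_{\rm TVM}(\theta)=\underbrace{\mathbb E\|\dot{\mathbf y}_s-\mathbf u_\theta(\mathbf y_s,s)\|^2}_{\text{residual of the model path}}+\underbrace{\mathbb E\|\dot{\mathbf x}_s-\mathbf u_\theta(\mathbf x_s,s)\|^2}_{\text{residual of the line}}. \tag{3}$$

The paths agree at time $t$, and a residual at time $s$ is amplified by at most $K(s)$ on its way to time $0$. This leads to the following theorem, proved in Appendix A.1.

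**Theorem 1** (Wasserstein bound for TVM). *Under the standing assumptions, let $\lambda[L](s)=2K(s)\int_0^tK(r)\,dr$. Let $\lambda$ be this weight or, more generally, any positive integrable function with*

$$\int_0^t\frac{K(s)^2}{\lambda(s)}\,ds\le\frac12. \tag{4}$$

*Then*

$$W_2^2(\mathbf f^\theta_{t\to0}\#p_t,\;p_0)\le\int_0^t\lambda(s)\,\mathcal L^{t,s}_{\rm TVM}(\theta)\,ds+C \tag{5}$$

*holds*

- *(i) with $C=0$;*
- *(ii) with $C=C_\star:=-\int_0^t\lambda(s)\sigma^2(s)\,ds$, if a ground-truth flow exists.*

**The constant.** Part (i) already proves the theorem as Zhou et al. state it, with a weight that is a functional of $L$ and a constant that cannot be optimized. Part (ii) gives the sharper constant implicit in their proof, which depends only on the weight and the law of $(\mathbf x_0,\mathbf x_1)$.

For an exact model, the first residual in Eq. (3) vanishes and $\mathbf u_\theta=\mathbf u$. The loss then equals $\sigma^2(s)$, and the right side of Eq. (5) equals $C-C_\star$. Thus the bound in (ii) is zero at an exact model, and no smaller constant is possible in a class that contains one.

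## 4 Sharpness and Regularity

We address two questions about the strength of Theorem 1.

**Choice of weight.** A shorter argument might be expected to give a worse weight. The next result, proved in Appendix A.2, rules this out.

**Proposition 2** (Necessity of the weight condition). *Fix the law of $(\mathbf x_0,\mathbf x_1)$ and continuous functions $L\ge0$ and $\lambda>0$ on $[0,t]$. Suppose that Eq. (5) holds, with one finite constant $C$, for all models satisfying the standing assumptions with Lipschitz bound $L$. Then Eq. (4) holds.*

Zhou et al. leave the weight unspecified in their statement, and their appendix arrives at $\lambda=K$. That calculation applies the triangle inequality to squared norms without a compensating factor, and it has $L$ where squaring the Lipschitz bound gives $L^2$. Their statement is unaffected, but the explicit weight needs correcting. By Theorem 1 and Proposition 2, for continuous $L$ the weight $cK$ is valid exactly when $c\ge2\int_0^tK$. In particular, $c=1$ fails whenever $t>1/2$. Our $\lambda[L]$ is their weight multiplied by the smallest valid factor.

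**Existence of the flow.** A ground-truth flow need not exist. For example, there is none when $t=1$, the prior is a point mass and the data law is not. Straight lines still give the negative constant, provided we pair them with model paths optimally at each instant. Appendix A.3 proves the following.

**Proposition 3** (The negative constant without a flow). *In addition to the standing assumptions, suppose that $s\mapsto\mathbf y_s$ is continuously differentiable and $\mathbb E\sup_{s\in[0,t]}\|\dot{\mathbf y}_s\|^2<\infty$. Then Eq. (5) holds with $C=C_\star$ for every weight in Theorem 1, whether or not a ground-truth flow exists.*

## 5 Connection to Prior Works

**Terminal Velocity Matching.** Zhou et al. (2025) construct their coupling using the inverse of $\psi$. Their Lemma 1 replaces the displacement error by the integral of a squared velocity error. The Lipschitz condition brings back a displacement error, which is replaced by a velocity integral once more, and the resulting integral inequality is then solved. We track the distance itself, to which the Lipschitz condition applies directly, and square only at the end. This removes the inverse flow, the lemma and the integral inequality from both parts of Theorem 1. Part (i) also removes $\psi$, $\mathbf u$ and Eq. (2).

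**Lagrangian self-distillation.** Boffi et al. (2025) consider the same two residuals, integrated over their time variables. They state the bound $W_2^2\le4e^{1+2\hat L}\varepsilon$ for total loss at most $\varepsilon$ and a uniform Lipschitz constant $\hat L$. Their proof joins two stability results: one compares the model with the flow of $\mathbf u_\theta$ (Boffi et al., 2024), and the other compares that flow with the true one. Eq. (3) treats both residuals in one estimate, and the flow of $\mathbf u_\theta$ is never constructed.

**Comparison with training paths.** The closest precedent for our coupling is Lemma 7 of Jiao et al. (2026), which arises in representation learning. They compare an exact solution of a learned ODE with the interpolation path from the same point, and bound $W_1$ in terms of the conditional Flow Matching risk. Theorem 1(i) applies this idea with both paths inexact. Their bound has no flow-map residual and does not subtract the variance $\sigma^2$.

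## 6 Related Works

**Stability of learned flows.** The integrating-factor estimate for two approximate solutions of a Lipschitz ODE is the classical Grönwall argument (Coddington and Levinson, 1955, Chapter 1), which we write out in full. Albergo and Vanden-Eijnden (2023) and Benton et al. (2024) prove Wasserstein bounds for Flow Matching by comparing the learned and true flows. The latter allow time-dependent Lipschitz constants and use the Alekseev–Gröbner formula.

**Derivatives of the Wasserstein distance.** Differentiating $W_2^2$ through an optimal coupling is standard in optimal transport (Ambrosio et al., 2008, Section 8.4), and Kwon et al. (2022) use this technique for score-based models. Proposition 3 borrows the idea and proves the required derivative formula directly.

## 7 Conclusion

The TVM loss measures the residuals of two paths in one learned ODE, and the endpoints of those paths couple the model with the data. Estimating the distance between them proves the Wasserstein bound with optimal weights. As in the original theorem, the result concerns the population loss in Eq. (1), rather than the variant with EMA targets used in training.

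## A Theorems and Derivations

### A.1 Main Theorem

*Proof of Theorem 1.* Let $\mathbf y_s=\mathbf x_t+\mathbf f_\theta(\mathbf x_t,t,s)$. Take $\mathbf z_s=\mathbf x_s$ for part (i), and $\mathbf z_s=\psi(\mathbf x_t,t,s)$ for part (ii). Put

$$g(s)=\|\mathbf y_s-\mathbf z_s\|,\qquad a(s)=\|\dot{\mathbf y}_s-\mathbf u_\theta(\mathbf y_s,s)\|,\qquad b(s)=\|\dot{\mathbf z}_s-\mathbf u_\theta(\mathbf z_s,s)\|.$$

For each sample, $g$ is absolutely continuous. The triangle inequality and the Lipschitz bound give, for almost every $s$,

$$-g'\le\|\dot{\mathbf y}_s-\dot{\mathbf z}_s\|\le a+b+Lg. \tag{6}$$

Since $g(t)=0$, $K(0)=1$ and $K'=LK$,

$$g(0)=-\int_0^t(Kg)'\,ds\le\int_0^tK\,(a+b)\,ds. \tag{7}$$

By Cauchy–Schwarz, Eq. (4) and $(a+b)^2\le2(a^2+b^2)$,

$$g(0)^2\le\int_0^t\frac{K^2}{\lambda}\,ds\int_0^t\lambda\,(a+b)^2\,ds\le\int_0^t\lambda\,(a^2+b^2)\,ds. \tag{8}$$

Take expectations. On the left, $\mathbb E\,g(0)^2\ge W_2^2(\mathbf f^\theta_{t\to0}\#p_t,p_0)$, because $\mathbf y_0$ is the sampler's output and $\mathbf z_0\sim p_0$. On the right, $\mathbb E[a^2+b^2]$ equals $\mathcal L^{t,s}_{\rm TVM}(\theta)$ in case (i), since $\dot{\mathbf z}_s=\mathbf v$. In case (ii) it equals $\mathcal L^{t,s}_{\rm TVM}(\theta)-\sigma^2(s)$ by Eq. (2), since $\dot{\mathbf z}_s=\mathbf u(\mathbf z_s,s)$ and $\mathbf z_s\sim p_s$. Finally, $\lambda[L]$ satisfies Eq. (4) with equality. ∎

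### A.2 Necessity of the Weight Condition

*Proof of Proposition 2.* Choose a unit vector $\mathbf n$, a number $m\ge1$, and a continuous function $h\ge0$ on $[0,t]$ with $h(t)=0$. For $\tau,s\in[0,t]$, define a model by

$$\mathbf x+\mathbf f_\theta(\mathbf x,\tau,s)=\frac1{K(s)}\left[K(\tau)\mathbf x+m\mathbf n\int_\tau^sK(r)\big(2h(r)-h(\tau)\big)\,dr\right].$$

Then $\mathbf f_\theta(\mathbf x,\tau,\tau)=0$ and

$$\partial_s\mathbf f_\theta=-L(s)(\mathbf x+\mathbf f_\theta)+m\big(2h(s)-h(\tau)\big)\mathbf n .$$

Hence $\mathbf F_\theta=\mathbf f_\theta/(s-\tau)$ extends continuously to $\tau=s$, where it equals

$$\mathbf u_\theta(\mathbf x,s)=-L(s)\mathbf x+mh(s)\mathbf n .$$

This field is $L(s)$-Lipschitz, and the standing assumptions hold.

At $\tau=t$, the residual of the model path is $mh(s)\mathbf n$. As $m\to\infty$, uniformly in $s$,

$$\mathcal L^{t,s}_{\rm TVM}(\theta)=m^2h(s)^2+\mathbb E\|mh(s)\mathbf n-L(s)\mathbf x_s-\mathbf v\|^2=2m^2h(s)^2+O(m).$$

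The sampler outputs $K(t)\mathbf x_t-2m\mathbf n\int_0^tKh$. By Jensen's inequality, $W_2$ is at least the distance between the means, so

$$W_2^2(\mathbf f^\theta_{t\to0}\#p_t,p_0)\ge4m^2\Big(\int_0^tKh\Big)^2-O(m).$$

Dividing Eq. (5) by $2m^2$ and letting $m\to\infty$ gives $2\big(\int_0^tKh\big)^2\le\int_0^t\lambda h^2$. Now let $h$ increase pointwise to $K/\lambda$ on $[0,t)$. With $I=\int_0^tK^2/\lambda\in(0,\infty)$, monotone convergence gives $2I^2\le I$, which is Eq. (4). ∎

### A.3 The Negative Constant Without a Flow

We use two textbook facts about probability measures on $\mathbb R^D$ with finite second moments: $W_2$ is a metric on them, and the infimum defining it is attained (Villani, 2009, Chapter 6 and Theorem 4.1).

*Proof of Proposition 3.* We establish the inequality $-g'\le a+b+Lg$ of Eq. (6) for the deterministic functions

$$g(s)=W_2(\mathrm{Law}(\mathbf y_s),p_s),$$

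$$a(s)=\big(\mathbb E\|\dot{\mathbf y}_s-\mathbf u_\theta(\mathbf y_s,s)\|^2\big)^{1/2},\qquad b(s)=\big(\mathbb E\|\mathbf u(\mathbf x_s,s)-\mathbf u_\theta(\mathbf x_s,s)\|^2\big)^{1/2}.$$

We have $g(t)=0$. Both $s\mapsto\mathbf y_s$ and $s\mapsto\mathbf x_s$ are Lipschitz in the root-mean-square norm, so $g$ is Lipschitz by the triangle inequality.

Fix $s\in(0,t)$ at which $g$ is differentiable, and couple the two paths afresh:

1. Draw $(\mathbf y_s,\mathbf x_s)$ from an optimal coupling of their laws.
2. Complete the model path by drawing its starting point from its conditional law given $\mathbf y_s$.
3. Independently, complete the line by drawing $\mathbf v$ from its conditional law given $\mathbf x_s$.

Each path keeps its original law, and $\mathbb E[\mathbf v\mid\mathbf y_s,\mathbf x_s]=\mathbf u(\mathbf x_s,s)$.

The function $r\mapsto\mathbb E\|\mathbf y_r-\mathbf x_r\|^2-g(r)^2$ is nonnegative and vanishes at $r=s$, so its derivative there is zero. The moment assumptions permit differentiation under the expectation, and we obtain

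$$g(s)g'(s)=\mathbb E\langle\mathbf y_s-\mathbf x_s,\;\dot{\mathbf y}_s-\mathbf v\rangle=\mathbb E\langle\mathbf y_s-\mathbf x_s,\;\dot{\mathbf y}_s-\mathbf u(\mathbf x_s,s)\rangle .$$

By the triangle inequality and the Lipschitz bound, $\dot{\mathbf y}_s-\mathbf u(\mathbf x_s,s)$ has root-mean-square norm at most $a+b+Lg$. Cauchy–Schwarz therefore gives $-g'\le a+b+Lg$ at $s$ if $g(s)>0$. If $g(s)=0$, then $s$ minimizes $g$, so $g'(s)=0$ and the inequality again holds.

Eqs. (7) and (8) now apply unchanged. Here $g(0)^2$ is the left side of Eq. (5), and $a^2+b^2=\mathcal L^{t,s}_{\rm TVM}(\theta)-\sigma^2(s)$ by Eq. (2). ∎
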